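# The Cost of Finding Separators in Mixtures of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The union graph of a mixture of discrete graphical models collects the edges of all its components. Under a rank condition, Anandkumar, Hsu, Huang and Kakade (2012) recover it by trying every candidate separator for every pair of the $p$ variables. This takes $p^{\eta+2}$ rank tests when separators have size $\eta$, and $p^{r+2}$ tests for a mixture of $r$ trees. We determine how much of this search can be avoided. Under the randomized Strong Exponential Time Hypothesis, no algorithm finds even one edge of a mixture of $r$ stars in time $p^{r-\epsilon}$, although the rank condition holds with margin $\Omega(1/\log p)$. When $r$ is part of the input, there is no polynomial-time algorithm unless NP = RP. The bound is nearly tight: we achieve exponent $r+1/(r+1)$ for arbitrary trees. For general components the exponent is exactly $\eta+1$, under the same hypothesis. Finally, an isolated node with a full-rank view of the hidden class, originally assumed in order to align class labels, lowers the exponent for trees to at most $2$ for every $r$. It leaves the general exponent unchanged.

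## 1 Introduction

A graphical model records the conditional independences of a distribution in a graph. Trees are the easiest graphs to learn, since the method of Chow and Liu (1968) needs only the $O(p^2)$ pairwise marginals. For other graphs, the classical method removes an edge once it finds a set of nodes that separates its ends. The size of that set appears in the exponent of the running time.

Mixture models let the graph depend on a hidden class, and mixtures of trees are the standard example (Meila and Jordan, 2000). Anandkumar et al. (2012) gave the first provable method for learning them. Its first stage estimates the union of the component graphs, using rank tests in place of independence tests. This stage needs only logarithmically many samples. However, it searches for one separating node in each of the $r$ trees simultaneously, and so makes $p^{r+2}$ tests.

There is reason to hope that this search is unnecessary. Each component alone is easy, and the rank condition makes every edge visible in a pairwise marginal. For bounded-degree Ising models, a similar search was eventually replaced by a nearly quadratic algorithm (Bresler, 2015).

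In this paper, we show that the search is essentially unavoidable. Mixing alone makes the problem hard, and each additional tree costs a factor of about $p$. We also identify the savings that are possible.

### 1.1 Summary of Results

The table lists exponents of $p$ in the running time, ignoring polynomial factors in the alphabet size and the inverse margins. Here $r,\eta\ge2$ are fixed, and the last row also allows $r=1$. The lower bounds hold for all algorithms under the randomized Strong Exponential Time Hypothesis (SETH).

| Components | Anandkumar et al. | Lower bound | New upper bound |
|---|---|---|---|
| $r$ stars | $r+2$ | $r$ | $r$ |
| $r$ trees | $r+2$ | $r$ | $r+\frac1{r+1}$ |
| $r$ trees, with a reference node | $r+2$ | – | $2$ |
| Separators of size $\eta$, with or without a reference node | $\eta+2$ | $\eta+1$ | $\eta+1$ |

A reference node is an isolated node with a full-rank view of the hidden class. For algorithms that see only the outcomes of rank tests, the lower bounds are unconditional.

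The lower bounds come from one construction. Every variable is a partially erased copy of a hidden symbol, and each node has a set of symbols that it never erases. This distribution is easy to sample. If $r$ of the sets cover all symbols, it is also exactly a mixture of $r$ stars, centered at the nodes of the cover. If the cover is unique, the rank condition holds. A learner must therefore find the cover.

### 1.2 Related Work

**Mixtures of Graphical Models:** The closest work is Anandkumar et al. (2012), whose model and rank test we use. Mazaheri et al. (2023) extend rank tests to small alphabets by grouping variables. They use $p^{O(\Delta^2\log r)}$ tests for directed graphs of degree $\Delta$. We know of no earlier lower bound on running time under the rank condition, and no earlier improvement of the exponents $r+2$ and $\eta+2$.

**Hardness of Learning:** Known lower bounds for graphical models often embed noisy parities (Mossel and Roch, 2006; Bresler et al., 2014; Klivans and Meka, 2017). Such models hide their dependences from low-order marginals, which the rank condition forbids. Lower bounds for mixtures of product distributions (Chen and Moitra, 2019) concern models whose union graph is empty.

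**Counting Independence Tests:** Korhonen et al. (2024) learn a single faithful Markov network with $p^{\kappa+2}$ tests, where $\kappa\ge\eta$ is its maximum pairwise connectivity. They also show that $\Omega(p^{\kappa/2-2})$ tests of any fixed size can be necessary. For known $\kappa\ge2$, our Theorem 3 improves their upper bound to $\tilde O(p^{\kappa+1})$. Franquesa Monés et al. (2026) count tests for directed graphs. These oracle lower bounds do not restrict algorithms that see the samples.

**Borrowed Techniques:** The reduction from satisfiability to set cover follows Pătraşcu and Williams (2010), and uniqueness comes from Valiant and Vazirani (1986). Covering problems have long been used to show that feature selection is hard (Davies and Russell, 1994). The new step is to realize a cover as a decomposition into trees that satisfies the rank condition. Our algorithms use centroid decompositions, important separators, and sampling in the style of Karger et al. (1995). Balanced separators were used for structure learning by Lugosi et al. (2021). Unmixing through a reference node is an idea of Anandkumar et al. (2012).

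## 2 System Model

### 2.1 Mixtures of Graphical Models

Let $V$ be a set of $p$ nodes. Each node $v$ carries a variable $Y_v$ with values in an alphabet $\mathcal Y$ of size $d$. A hidden class $H\in[r]$ equals $h$ with probability $\pi_h$. Given $H=h$, the variables have a strictly positive distribution $P_h$ with minimal Markov graph $G_h$. We observe samples from $P=\sum_h\pi_hP_h$ and seek $G_\cup=\bigcup_hG_h$.

For $S\subseteq V\setminus\{u,v\}$ and $k\in\mathcal Y^{S}$, define
$$M_{u,v,\{S;k\}}=[P(Y_u=i,Y_v=j,Y_S=k)]_{i,j},\qquad \lambda(u,v\mid S)=\max_k\sigma_{r+1}(M_{u,v,\{S;k\}}),$$
where $\sigma_i$ is the $i$th largest singular value.

**Fact 1 (Anandkumar et al., 2012).** *If $S$ separates $u$ from $v$ in every $G_h$, then $\lambda(u,v\mid S)=0$.*

*Proof:* Each component contributes a matrix of rank at most one. $\square$

### 2.2 Conditions and Learners

We always assume (C1)–(C3). We assume (C4) only where stated.

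- **(C1) Alphabet and Weights:** $d>r$, and every $\pi_h$ is positive.
- **(C2) Graph Structure:** In the *general case*, every nonadjacent pair of $G_\cup$ has a separator of size at most $\eta$. In the *tree case*, every $G_h$ is a forest, and we set $\eta=r$.
- **(C3) Rank Condition:** $\lambda(u,v\mid S)\ge\rho$ for every edge $\{u,v\}$ of $G_\cup$ and every $S\subseteq V\setminus\{u,v\}$ with $|S|\le\eta$.
- **(C4) Reference Node:** Some node $u_*$ is isolated in $G_\cup$, and its joint probability matrix with some other node has $r$th singular value at least $\sigma$.

Conditions (C1)–(C3) correspond to (A1)–(A3) of Anandkumar et al., which are the model assumptions of their Theorem 1. Condition (C4) follows from (A7)–(A8), which they add for parameter estimation.

They treat tree mixtures as part of the general case with $\eta\le r$. This is not literally correct, because $K_{2,p-2}$ is a union of two forests. However, one node from each of the $r$ paths suffices for Fact 1, so their test works in both cases. Our hard tree mixtures belong to both cases.

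A pair $\{u,v\}$ *passes* the rank test with $S$ if the empirical value of $\lambda(u,v\mid S)$ is at most $\rho/2$. If $S$ contains $u$ or $v$, the pair fails by convention.

A *learner* is a randomized algorithm that receives the parameters above and draws independent samples, at a cost of $p$ steps each. It must succeed with probability at least $2/3$. Except in Corollary 1, $r$ and $\eta$ are constants. The notation $\tilde O$ hides polynomials in $d$, $1/\rho$, $1/\sigma$ and $\log p$.

## 3 Lower Bounds for Estimating the Union Graph

**Intuitions:** A reduction has to generate samples without knowing the graph. We therefore need a distribution with two descriptions: an explicit one with many latent classes, and a hidden one with only $r$ components.

**Erasure Model:** Let $\mathcal X$ be a set of size $m$, and give each node $v$ disjoint subsets $A_v,B_v\subseteq\mathcal X$. Draw $Z=(X,J)$ uniformly from $\mathcal X\times[r+1]$. Given $Z$, the variables are independent. Each $Y_v$ equals $Z$ with probability $q_v(X)$, and otherwise equals an erasure symbol $*$, where
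$$q_v(x)=\begin{cases}1,&x\in A_v,\\ 0,&x\in B_v,\\ 1/(\eta+1),&\text{otherwise.}\end{cases}$$
Call the resulting distribution $Q$. Its alphabet has size $d=m(r+1)+1$. Put
$$\rho_0=\frac1{3m(r+1)(\eta+1)^2}.$$

**Lemma 1 (An Uncovered Element Gives High Rank).** *Let $|S|\le\eta$. If some $x$ lies outside $B_u\cup B_v\cup\bigcup_{s\in S}A_s$, then $\lambda(u,v\mid S)\ge\rho_0$ under $Q$.*

*Proof:* Take $k=(*,\dots,*)$, and keep the rows and columns of $M_{u,v,\{S;k\}}$ indexed by $\{x\}\times[r+1]$. Two unerased variables always agree, so this submatrix is diagonal. Each of its $r+1$ diagonal entries equals
$$\frac{q_u(x)q_v(x)\prod_{s\in S}(1-q_s(x))}{m(r+1)}.$$
This is at least $\rho_0$, because $(1-\frac1{\eta+1})^\eta>\frac13$. Passing to a submatrix does not increase singular values. $\square$

Consider sets $R_v\subseteq\mathcal X_0$, one for each node. A *cover* is a set of nodes whose sets have union $\mathcal X_0$. We call $C$ a *unique $t$-cover* if $|C|=t$ and $C$ is the only cover with at most $t$ nodes.

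**Lemma 2 (A Cover Gives a Mixture of Stars).** *Let $C=\{c_1,\dots,c_r\}$ be a unique $r$-cover. Take $\eta=r$, $\mathcal X=\mathcal X_0$, $A_v=R_v$ and $B_v=\emptyset$. Then $Q=\sum_h\pi_hQ_h$, where $\pi_h>0$ and $Q_h$ factorizes on the spanning star centered at $c_h$. Moreover, $\lambda(u,v\mid S)\ge\rho_0$ whenever $|S|\le r$ and $S\ne C$.*

*Proof:* Let $H$ be the least $h$ with $X\in R_{c_h}$. Every value of $H$ occurs, since no proper subset of $C$ is a cover. Given $H=h$, we have $Y_{c_h}=Z$, so the other variables are independent given $Y_{c_h}$. Any $S\neq C$ with $|S|\le r$ leaves an element uncovered, and Lemma 1 applies. $\square$

The union of these stars consists of all pairs that meet $C$. Thus $C$ separates every nonadjacent pair. A conditioning set for an edge cannot equal $C$, so the rank condition holds.

For general components we gain another factor of $p$ by also hiding the node that has to be separated.

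**Lemma 3 (Hiding the Separated Node).** *Let $C$ be a unique $(\eta+1)$-cover, and let $T\subseteq V$ satisfy $T\cap C=\{w\}$. Take $\mathcal X=\mathcal X_0\times\mathcal X_0$ and*
$$\begin{aligned}A_v&=\emptyset,&B_v&=R_v\times R_v&&(v\in T),\\ A_v&=(R_v\times\mathcal X_0)\cup(\mathcal X_0\times R_v),&B_v&=\emptyset&&(v\notin T).\end{aligned}$$
*Then $Q(y)=Q(y_{V\setminus w})\,Q(y_w\mid y_{C\setminus w})$. Moreover, $\lambda(u,v\mid S)\ge\rho_0$ for $|S|\le\eta$, unless $w\in\{u,v\}$ and $S=C\setminus w$.*

*Proof:* If some variable in $C\setminus w$ is unerased, it determines $Z$, and $Y_w$ is independent of the rest given $Z$. If all of them are erased, neither coordinate of $X$ lies in any $R_s$ with $s\in C\setminus w$. Both coordinates then lie in $R_w$, so $Y_w=*$. This proves the factorization.

Put $S'=S\setminus T$. If $S'\cup\{u\}$ is a cover, it equals $C$, which forces $u=w$ and $S=S'=C\setminus w$. The same holds for $v$. Outside the excluded case, we can therefore choose $x$ uncovered by $S'\cup\{u\}$ and $x'$ uncovered by $S'\cup\{v\}$. Apply Lemma 1 to the element $(x,x')$. $\square$

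The graph here is a clique on $V\setminus w$, with $w$ joined to $C\setminus w$. It has separators of size $\eta$, and the excluded case never arises for an edge.

### 3.1 Results on Hardness

#### 3.1.1 Assumption

Randomized SETH states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)N})$. By the sparsification lemma (Impagliazzo et al., 2001), it implies the form we use: for every $\gamma>0$ there is a $c$ such that no such algorithm decides CNF formulas with at most $cN$ clauses.

#### 3.1.2 Lower Bounds

**Theorem 1 (Tree Mixtures).** *Assume randomized SETH. For every $r\ge2$ and $\epsilon\in(0,1)$ there is a constant $K_0$ with the following property. No learner with running time $O(p^{r-\epsilon})$ outputs an edge of $G_\cup$ for all mixtures of $r$ spanning stars that satisfy (C1)–(C3) with $d,1/\rho\le K_0\log p$.*

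**Corollary 1 (Growing Number of Components).** *Unless NP = RP, no learner recovers $G_\cup$ for all tree mixtures satisfying (C1)–(C3) in time polynomial in $p$, $r$, $d$ and $1/\rho$.*

**Theorem 2 (General Components).** *Assume randomized SETH. For every $r\ge1$, $\eta\ge2$ and $\epsilon\in(0,1)$ there is a constant $K_0$ with the following property. No learner with running time $O(p^{\eta+1-\epsilon})$ recovers $G_\cup$ for all mixtures in the general case that satisfy (C1)–(C4) with $d,1/\rho\le K_0\log^2p$ and $\sigma=1/(2r)$.*

**Proposition 1 (Rank Tests Alone).** *Suppose a learner sees only the outcomes of rank tests with $|S|\le\eta$, computed from exact statistics. To recover $G_\cup$, it needs $\Omega(p^r)$ tests for mixtures of $r$ stars and $\Omega(p^{\eta+1})$ tests in the general case. This holds even for constant $d$ and $\rho$.*

*Proof:* See Appendix A for all four statements. $\square$

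**Remarks:** The instances of Theorem 1 are statistically easy, since $O(\log^3p)$ samples determine the graph. The lower bound holds however many samples the learner draws within its running time. There is no conflict with the $\mathrm{poly}(p,r)$ guarantee of Anandkumar et al., whose formal statements keep $\eta$ constant. Corollary 1 shows that their first stage cannot dispense with that restriction, even for trees.

## 4 Faster Estimation of the Union Graph

**Intuitions:** The original test treats each pair separately, although one separator often serves many pairs. We instead try each set on a few random pairs, and keep using it while it succeeds. One difficulty is that (C3) says nothing about nonadjacent pairs. Such a pair may pass with a set that does not separate it. Our algorithms therefore never assume that a passing set is a separator.

We maintain a graph $U$ of undecided pairs, initially complete. Let $W$ be a list of pairs from $U$, in which a pair may appear in both orientations. Deleting a pair removes it from both $U$ and $W$.

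> **Procedure $\mathsf{Sweep}(W,\mathcal S,\alpha)$.** Put $K=\lceil(\eta+4)\alpha^{-1}\ln p\rceil$. For each $S\in\mathcal S$ in turn, repeatedly draw a uniform member of $W$, test it with $S$, and delete it if it passes. Move to the next set after $K$ consecutive failures. Stop if $W$ is empty.

**Lemma 4 (Effect of a Sweep).** *Let $W$ have initial size $n_W$. A sweep makes at most $K(|\mathcal S|+n_W)$ tests. With probability at least $1-(|\mathcal S|+n_W)p^{-\eta-4}$, for each $S\in\mathcal S$, at most $\alpha n_W$ of the remaining members pass with $S$.*

*Proof:* Divide the tests into runs, each ending in a deletion or in $K$ failures. There are at most $|\mathcal S|+n_W$ runs. If more than $\alpha n_W$ members would pass at the start of a run, it ends in $K$ failures with probability at most $e^{-\alpha K}$. Take a union bound. $\square$

### 4.1 Results on Running Time

**Theorem 3 (Upper Bounds).** *Under (C1)–(C3), $G_\cup$ can be recovered with probability $1-o(1)$ from $O(\rho^{-2}\log p)$ samples, accessing the data only through rank tests, in time*

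*(a) $\tilde O(p^{\eta+1})$ in the general case with $\eta\ge2$;*

*(b) $\tilde O(p^{r+1/(r+1)})$ in the tree case with $r\ge2$;*

*(c) $\tilde O(p^r)$ for mixtures of $r\ge2$ spanning stars.*

*Proof:* See Appendix B. $\square$

When a rank test fails, we do not learn which of the $r$ proposed separating nodes was wrong. A reference node supplies this information, so the $r$ searches add instead of multiplying.

**Theorem 4 (Trees with a Reference Node).** *In the tree case, under (C1)–(C4), $G_\cup$ can be recovered with probability $1-o(1)$ from $O((\rho\sigma)^{-2}\log p)$ samples in time $\tilde O(p^{2+o(1)})$, for every fixed $r$.*

*Proof:* See Appendix C. $\square$

**Remarks:** The running time contains a factor $(r/\rho\sigma)^{O(r^2)}$. For inverse-polylogarithmic margins, as in Theorem 1, this factor is polylogarithmic. So a single observed node reduces the cost from about $p^r$ to about that of the Chow–Liu algorithm. By Theorem 2, this reduction depends on the components being trees.

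## 5 Conclusion

Under randomized SETH, the rank test can be made faster by a factor of $p$ for general components, and by no larger power of $p$. For $r$ trees, the best exponent lies between $r$ and $r+1/(r+1)$, and a reference node brings it down to at most $2$.

Three questions remain open. The first is the gap of $1/(r+1)$. The second is the exponent for constant alphabets or bounded potentials, since our reductions use growing alphabets and nearly deterministic tables. The third is whether time $p^{\eta+1}$ is needed for sparse graphs, since the instances of Theorem 2 contain a large clique.

## Appendix A. Analysis of the Reductions: Proof of Theorems 1 and 2

### A.1 Positivity

The components of the erasure model are not strictly positive. The next lemma removes this obstacle.

**Lemma 5 (Positive Approximation).** *Let $Q=\sum_h\pi_hQ_h$, where*
$$Q_h(y)=Q_h(y_{K_h})\prod_{v\notin K_h}Q_h(y_v\mid y_{\mathcal N_h(v)}).$$
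*Here $K_h$ is a clique of a graph $G_h$ that contains the neighborhood $\mathcal N_h(v)$ of every $v\notin K_h$. Suppose $Q$ and these graphs satisfy (C1)–(C3) with margin $2\rho$, and possibly (C4) with margin $2\sigma$.*

*Then $Q$ is a limit of mixtures with positive components and minimal Markov graphs $G_h$, which satisfy the same conditions with margins $\rho$ and $\sigma$. Any time-bounded learner for those mixtures succeeds on $Q$ with probability at least $2/3$.*

*Proof:* Fill in the conditional tables arbitrarily on null events. Replace every table by a nearby strictly positive table. The new component is positive and Markov on $G_h$.

An edge is superfluous only if its ends are independent given all other variables. This is a system of polynomial equations in the table entries. It does not hold identically, since we can make that pair dependent and all other variables independent. Hence generic nearby tables make $G_h$ minimal.

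Singular values are continuous, so the margins $\rho$ and $\sigma$ hold close to $Q$. A time-bounded learner draws boundedly many samples, so its success probability is also continuous in the distribution. $\square$

### A.2 From Formulas to Covers

We use the isolation lemma of Valiant and Vazirani (1986) in the following form. Let $\Omega\subseteq\mathbb F_2^N$ be nonempty. Choose $j$ uniformly from $\{2,\dots,N+1\}$, and choose $j$ uniformly random affine equations. With probability at least $1/(8N)$, exactly one point of $\Omega$ solves them.

Take a CNF formula with $N$ variables and at most $cN$ clauses, together with such a system. After padding, split the variables into $t$ equal blocks. The nodes are the pairs $(i,z_i)$, where $z_i$ is an assignment to block $i$. There are $t2^{N/t}$ nodes. The set $\mathcal X_0$ has three kinds of elements.

1. Each block has an element, covered by all nodes of that block.
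2. Each clause has an element, covered by the nodes whose partial assignment satisfies it.
3. Each equation $\sum_i\langle a_i,z_i\rangle=b$ has an element for every $\beta\in\mathbb F_2^t$ with $\sum_i\beta_i\ne b$. Node $(i,z_i)$ covers it if $\langle a_i,z_i\rangle\ne\beta_i$.

A cover with at most $t$ nodes takes one node from each block, and so defines an assignment. An element of the third kind is uncovered exactly when $\beta$ is the vector of partial sums of that assignment. Thus covers with at most $t$ nodes correspond bijectively to satisfying assignments that solve the system.

If the formula is satisfiable, there is therefore a unique $t$-cover with probability at least $1/(8N)$. Also,
$$|\mathcal X_0|\le t+cN+2^{t-1}(N+1)=O(\log p).$$

### A.3 Completing the Proofs

*Proof of Theorem 1:* Choose $c$ from SETH for $\gamma=\epsilon/(2r)$. Build the sets above with $t=r$, form the model of Lemma 2, and put $\rho=\rho_0/2$. Then $d,1/\rho\le K_0\log p$ for a constant $K_0$ depending on $r$ and $c$. A sample from $Q$ can be generated in time $\tilde O(p)$ without knowing any cover.

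Run the learner, stopping it at its time bound. If there is a unique $r$-cover $C$, Lemmas 2 and 5 show that the output pair meets $C$ with probability at least $2/3$. For each of its two nodes, try all choices of $r-1$ further nodes, and accept if a cover is found. This takes time $\tilde O(p^{r-1})$.

Repeat $O(N)$ times with fresh equations. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $2/3$. The total time is $2^{(1-\epsilon/r)N}\mathrm{poly}(N)=O(2^{(1-\gamma)N})$, a contradiction. $\square$

*Proof of Corollary 1:* Take a CNF formula with $N\ge2$ variables and at most one satisfying assignment. Use $t=r=N$ blocks and no equations. Then $p=2N$, and $d$ and $1/\rho$ are polynomial in the size of the formula. If it is satisfiable, the nodes of degree $p-1$ in $G_\cup$ give the assignment, which we verify. A randomized polynomial-time algorithm for this promise problem implies NP = RP (Valiant and Vazirani, 1986). $\square$

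*Proof of Theorem 2:* Take $t=\eta+1$ and $\gamma=\epsilon/(2t)$. Form the model of Lemma 3, with $T$ the nodes of the last block. Now $m=O(\log^2p)$.

Let $H$ be uniform on $[r]$ and independent of this model. Append two isolated nodes that both equal $H$, identifying $[r]$ with $r$ symbols. Their joint matrix has $r$th singular value $1/r$. Fixing either or both of them to the value $1$ multiplies the matrices of Lemma 1 by $1/r$. So Lemma 5 applies with $\rho=\rho_0/(2r)$ and $\sigma=1/(2r)$.

If the cover is unique and $p$ is large, $w$ is the only node of degree $\eta$. Together with its neighbors, it forms the cover. Verifying and repeating as before decides satisfiability in time $2^{(1-\epsilon/t)N}\mathrm{poly}(N)$, a contradiction. $\square$

*Proof of Proposition 1:* Given $C=\{c_1,\dots,c_t\}$, take $\mathcal X_0=[t]$ and $R_{c_i}=\{i\}$, with all other sets empty. Lemma 2 gives $\binom pr$ models. Lemma 3, with $T=\{w\}$, gives $p\binom{p-1}\eta$ models. Replace them by sufficiently close positive approximations, with $\rho=\rho_0/2$.

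For large $p$, the graphs in each family are distinct, and any one test passes in at most two models of the family. Fix the learner's coins and answer its first $q$ tests with "fail". These answers are correct for all but $2q$ models, and the resulting output is correct for at most one. So, averaged over the family, the success probability is at most $2q+1$ divided by the size of the family. $\square$

## Appendix B. Analysis of Sweeps: Proof of Theorem 3

**Accuracy of the Tests:** With probability $1-\delta$, an empirical distribution from $n$ samples has $\ell_2$ error at most $(1+\sqrt{\ln(1/\delta)})/\sqrt n$ (Anandkumar et al., 2012, Proposition 1). Hence, with probability $1-1/p$, $O(\epsilon_0^{-2}\log p)$ samples estimate all marginals on at most $\eta+3$ nodes to within $\epsilon_0$.

We condition on this event, with $\epsilon_0\le\rho/4$. By Weyl's inequality, an edge never passes, and a pair passes with any set that separates it in every $G_h$. Each test takes time $\tilde O(1)$. Over all sweeps below, $|\mathcal S|+n_W$ sums to at most $p^{\eta+1}\,\mathrm{polylog}\,p$. So the conclusion of Lemma 4 holds for all of them with probability $1-o(1)$.

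Let $\mathcal S_{\rm all}$ be the family of all sets of at most $\eta$ nodes. Degrees refer to $U$.

### B.1 General Components

We use two published results.

- **Important separators** (Marx, 2006; Chen et al., 2009). Let $I$ and $I'$ be disjoint sets of nodes. For a set $S$ that avoids both and separates them, let $\mathrm{Reach}(S)$ be the nodes reachable from $I$ after removing $S$. There is a family of at most $4^\eta$ such separators, each of size at most $\eta$, with the following property. Every such separator $S$ of size at most $\eta$ satisfies $\mathrm{Reach}(S)\subseteq\mathrm{Reach}(S')$ for some member $S'$.
- **Dense graphs** (Mader, 1972). A graph of average degree at least $4k$ has a $k$-connected subgraph.

**Lemma 6 (Few Separators per Node).** *In the general case, there are families $\mathcal S_u\subseteq\mathcal S_{\rm all}$ of size at most $L_0=O(\log^2p)$ such that every nonadjacent pair $\{u,v\}$ is separated in $G_\cup$ by a member of $\mathcal S_u\cup\mathcal S_v$.*

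*Proof:* For each $1\le j\le\lceil\log_28p\rceil$, draw $\lceil32(\eta+1)\ln p\rceil$ random sets $I$, including each node independently with probability $2^{-j}$. Let $\mathcal S_u$ collect the important separators from $I$ to $\{u\}$, over all drawn sets $I$ that avoid $u$.

Fix a nonadjacent pair and a separator $S$ of size at most $\eta$. Let $\Gamma_u$ and $\Gamma_v$ be the components of $u$ and $v$ after removing $S$, with $|\Gamma_u|\le|\Gamma_v|$. Choose $j$ such that
$$2(|\Gamma_u|+\eta)\le2^j<4(|\Gamma_u|+\eta).$$
A set $I$ at this level misses $\Gamma_u\cup S$ with probability at least $1/2$. Independently, it meets $\Gamma_v$ with probability at least $1-e^{-1/(4\eta+4)}\ge1/(8\eta+8)$.

If both events occur, $S$ separates $I$ from $u$, and $v\in\mathrm{Reach}(S)$. Some $S'\in\mathcal S_u$ then leaves $v$ reachable from $I$ and $u$ unreachable, so it separates the pair. All draws at this level fail with probability at most $p^{-2}$. A union bound over pairs shows that suitable families exist. $\square$

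The families are used only in the analysis. The algorithm keeps a graph $F$ of verified edges, initially empty. Call a pair of $U$ *implied* if $F$ contains $\eta+1$ internally disjoint paths between its ends. By (C2), an implied pair is an edge.

> **Algorithm 1.** Repeat the following $\lceil2\log_2p\rceil$ times.
> 1. For each $u$, sweep the pairs at $u$ with $\mathcal S_{\rm all}$ and $\alpha=1/(16L_0)$.
> 2. Remove uniformly random pairs from $U$, one at a time. If the pair is implied, declare it an edge. Otherwise search all of $\mathcal S_{\rm all}$; if the pair never passes, declare it an edge and add it to $F$. Stop after $B=8(\eta+2)p$ searches, or when $U$ is empty.
> 3. Remove all implied pairs from $U$ and declare them edges.

*Proof of Theorem 3(a):* Every decision is correct, so it remains to show that $U$ becomes empty and to bound the time.

We always have $|F|<2(\eta+2)p=B/4$. Otherwise $F$ has an $(\eta+2)$-connected subgraph. By Menger's theorem, the last edge added to that subgraph was already implied, which is impossible.

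Suppose a round starts with $n_U$ pairs. By Lemmas 4 and 6, step 1 leaves at most
$$\sum_uL_0\cdot\frac{\deg(u)}{16L_0}=\frac{n_U}8$$
nonedges, where degrees are taken at the start of the round.

In step 2, each searched pair is uniform among the pairs not currently implied. While there are more than $n_U/2$ of these, a search adds an edge to $F$ with probability at least $3/4$. Since $|F|<B/4$, a Chernoff bound shows that this persists through all $B$ searches with probability $e^{-\Omega(p)}$. So, with high probability, every round halves $|U|$, and $U$ ends empty.

Each round makes $\tilde O(p^{\eta+1})$ tests. It also checks $O(p^2)$ pairs for disjoint paths. Each check uses at most $\eta+1$ augmenting paths in $F$ and takes time $O(p)$. Since $\eta\ge2$, the bound follows. $\square$

### B.2 Tree Mixtures

Put $\ell=\lfloor\log_2p\rfloor+1$ and $L=\ell^r$.

**Lemma 7 (Separators in $r$ Forests).** *In the tree case, there is a set of at most $r\ell p$ exceptional pairs such that the following hold.*

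*(i) There is an indexed family of subsets of $V$, called cells, each with an associated set of at most $r$ nodes. Every node lies in at most $L$ cells. Every nonexceptional pair lies in a cell whose associated set separates it in all $G_h$.*

*(ii) For each $u$, the nonexceptional pairs at $u$ fall into at most $L$ classes. For each class and each $h$, either $u$ is disconnected in $G_h$ from all its partners in the class, or one neighbor of $u$ in $G_h$ separates it from all of them in $G_h$.*

*Proof:* Extend each forest to a spanning tree. Remove a centroid, which leaves pieces of at most half the size, and recurse. Let $D_h(c)$ be the piece of tree $h$ in which $c$ was chosen. Each node lies in at most $\ell$ pieces of each tree. Call $\{u,v\}$ exceptional if $u\in D_h(v)$ or $v\in D_h(u)$ for some $h$. There are at most $r\ell p$ such pairs.

For any other pair, let $c_h$ be the centroid of the last piece of tree $h$ that contains both nodes. It is an interior node of their path. Taking the cells $\bigcap_hD_h(c_h)$, with associated sets $\{c_1,\dots,c_r\}$, proves (i).

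For (ii), group the pairs at $u$ by the tuple $(c_1,\dots,c_r)$. Within a class, all paths in tree $h$ begin with the same edge $\{u,s\}$, and $s$ is interior to all of them. If this edge belongs to $G_h$, use $s$. Otherwise $u$ is disconnected in $G_h$ from all partners in the class. $\square$

Let $e(u)$ be the number of exceptional pairs at $u$, so that $\sum_ue(u)\le2r\ell p$. Put $D=p^{r/(r+1)}$.

> **Algorithm 2.**
> 1. Repeat $\ell$ times: let $W$ list the ordered pairs $(u,v)$ of $U$ with $\deg(u)>8LD$, and run $\mathsf{Sweep}(W,\mathcal S_{\rm all},D/(8Lp))$.
> 2. For each $u$, repeat $\ell$ times: sweep the pairs at $u$ with $\alpha=1/(2L)$, using all sets of at most $r$ neighbors of $u$ in $U$.
> 3. For each remaining pair, take its endpoint of smaller degree. Test the pair with all sets of at most $r$ neighbors of that endpoint, and delete it if it passes. Output $U$.

*Proof of Theorem 3(b):* Edges are never deleted. A nonedge $\{u,v\}$ passes with the set of first nodes on the paths from $u$ to $v$ in the forests. These nodes are neighbors of $u$ in $U$, so step 3 deletes every remaining nonedge. We now bound the cost of each step.

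*Step 1.* This step makes $\tilde O((p/D)(p^r+p^2))=\tilde O(p^{r+1/(r+1)})$ tests. Consider one sweep, with initial list size $n_W$. The survivors are of three kinds.

- At most $Lp/D$ cells have $D$ or more nodes. By Lemma 4, these cells account for at most $n_W/8$ survivors.
- Smaller cells account for at most $LD$ partners of each node $u$. Since every first node in $W$ had degree above $8LD$, this gives at most $n_W/8$ survivors.
- Exceptional pairs account for at most $2r\ell p$ survivors.

The next list is contained in the survivors, so it has size at most $n_W/4+2r\ell p$. After $\ell$ sweeps, the degrees exceeding $8LD$ sum to at most $1+\frac83r\ell p$. Hence
$$\sum_u\deg(u)^r\le p(8LD)^r+p^{r-1}\left(1+\tfrac83r\ell p\right)=\tilde O(p^{r+1/(r+1)}).$$

*Step 2.* This step makes $\tilde O(\sum_u(1+\deg u)^r)$ tests, which is within the same bound. By Lemmas 4 and 7(ii), a sweep at $u$ leaves it with degree at most $\deg(u)/2+e(u)$. So afterwards $\deg(u)\le1+2e(u)$, and the degrees sum to $\tilde O(p)$.

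*Step 3.* Since $r\ge2$, the number of tests is at most
$$\sum_{u,v}(1+\deg u)^{r/2}(1+\deg v)^{r/2}\le\Big(\sum_u(1+\deg u)\Big)^r=\tilde O(p^r).\qquad\square$$

*Proof of Theorem 3(c):* Every nonedge passes with the set of centers. So a sweep of all of $U$ with $\mathcal S_{\rm all}$ and $\alpha=1/2$ leaves at most $|U|/2+rp$ pairs. After $2\ell$ sweeps, $O(p)$ pairs remain. Finish with step 3 of Algorithm 2. $\square$

## Appendix C. Analysis with a Reference Node: Proof of Theorem 4

We condition on the event of Appendix B, now with $\epsilon_0=\rho\sigma/(40r)$.

### C.1 Estimating the Components' Statistics

A node is isolated exactly when all its pairs pass with the empty set. Among isolated nodes $u_*$ and other nodes $v_*$, choose the pair whose empirical joint matrix has the largest $r$th singular value. This value is at least $\sigma-\epsilon_0$. Let the columns of $\Phi\in\mathbb R^{d\times r}$ be the top $r$ left singular vectors of that matrix.

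The true joint matrix is $M_*M'$, where $M_*=[P(Y_{u_*}=i\mid H=h)]_{i,h}$ and $M'=[P(H=h,Y_{v_*}=j)]_{h,j}$. Since $\|M'\|_2\le1$,
$$\sigma_r(\Phi^\top M_*)\ge\sigma_r(\Phi^\top M_*M')\ge\sigma-2\epsilon_0\ge\sigma/2.$$
So for each $h$ there is a vector $b_h^*\in\mathbb R^r$ with $\|b_h^*\|_2\le2/\sigma$ such that $(\Phi b_h^*)^\top M_*$ is the $h$th coordinate vector.

For $u$, $v$ and $S$ avoiding $u_*$, define
$$\widehat M_k(b)=\sum_i(\Phi b)_i\,\big[\widehat P(Y_{u_*}=i,Y_u=y,Y_v=y',Y_S=k)\big]_{y,y'}.$$
Because $u_*$ is isolated, the same expression with exact statistics and $b=b_h^*$ equals
$$M^{(h)}_k=[P(H=h,Y_u=y,Y_v=y',Y_S=k)]_{y,y'}.$$

Take a grid of $(r/\rho\sigma)^{O(r)}$ points that comes within $\rho/(20r)$ of every point in the ball of radius $2/\sigma$. Call a tuple $(b_1,\dots,b_r)$ of grid points *good* if each $b_h$ is that close to $b_h^*$. For a good tuple, the Cauchy–Schwarz inequality gives
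$$\|\widehat M_k(b_h)-M_k^{(h)}\|_F\le\frac\rho{20r}+\frac{2\epsilon_0}\sigma=\frac\rho{10r}.$$
Put $\Delta_h=\max_k\sigma_2(\widehat M_k(b_h))$.

**Lemma 8 (Locating a Failure).** *Suppose the tuple is good and $\{u,v\}$ fails with $S\subseteq V\setminus\{u,v,u_*\}$, where $|S|\le r$. If $h$ maximizes $\Delta_h$, then $S$ does not separate $u$ from $v$ in $G_h$.*

*Proof:* If $S$ separates the pair in $G_h$, then every $M_k^{(h)}$ has rank at most one, so $\Delta_h\le\rho/(10r)$. On the other hand, failure gives a $k$ with
$$\frac\rho4<\sigma_{r+1}\Big(\sum_hM_k^{(h)}\Big)\le\sum_h\sigma_2(M_k^{(h)}).$$
The second inequality follows by subtracting the best rank-one approximation of each summand. Hence $\max_h\Delta_h>\frac{\rho}{4r}-\frac\rho{10r}>\frac\rho{10r}$. $\square$

### C.2 A Search in Linear Time

> **Procedure $\mathsf{Search}(u;v_1,\dots,v_g)$.** List the nodes outside $\{u_*,u,v_1,\dots,v_g\}$. For each tuple of grid points, place $r$ pointers at the start of the list and repeat the following.
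> 1. Let $S$ be the set of nodes pointed to. If every $\{u,v_i\}$ passes with $S$, return $S$.
> 2. Otherwise take a failing pair, and advance the pointer $h$ with the largest $\Delta_h$.
> 3. If that pointer leaves the list, move to the next tuple.

This takes time $\tilde O(gp)$. Suppose that, for each $h$, some listed node separates $u$ from all the $v_i$ in $G_h$. Any listed node qualifies if they are already disconnected. For a good tuple, Lemma 8 shows that pointer $h$ never moves past that node, so the procedure returns a set.

In particular, it succeeds on any single nonedge. It also succeeds on any batch of pairs from one class of Lemma 7(ii).

### C.3 Sharing the Searches

Put
$$g=\lceil\sqrt{\ln p}\rceil,\qquad \alpha=p^{-(r+3)/g},\qquad n_0=\lceil20(2L)^g\alpha^{-1}\ln p\rceil=p^{o(1)}.$$

> **Algorithm 3.**
> 1. Delete all pairs containing $u_*$.
> 2. For each other node $u$, make $n_0$ trials, stopping if no pair remains at $u$. In a trial, draw $g$ pairs at $u$ independently and uniformly from $U$, and run $\mathsf{Search}$. If it returns $S$, delete every pair at $u$ that passes with $S$.
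> 3. Run $\mathsf{Search}$ on each remaining pair alone, and delete the pair if a set is returned. Output $U$.

Edges are never deleted, and step 3 deletes all remaining nonedges. So the output is correct. Step 2 takes time $\tilde O(p^{2+o(1)})$. It remains to count the pairs that reach step 3.

Consider one trial. The probability that the whole batch passes with some set that works for less than an $\alpha$ fraction of the pairs at $u$ is at most $(p+1)^r\alpha^g=O(p^{-3})$. With probability $1-o(1)$, this happens in no trial. Every successful trial then multiplies $\deg(u)$ by at most $1-\alpha$. So there are at most $1+\alpha^{-1}\ln p$ successful trials at $u$.

While $\deg(u)>2e(u)$, some class contains at least a $1/(2L)$ fraction of the pairs at $u$. A trial then succeeds with probability at least $(2L)^{-g}$. By a Chernoff bound, the probability that this persists through all $n_0$ trials with so few successes is at most $p^{-2}$.

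Therefore, with probability $1-o(1)$, every node ends step 2 with $\deg(u)\le2e(u)$. At most $2r\ell p$ pairs remain, and step 3 takes time $\tilde O(p^2)$. $\square$
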